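\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\E}{\operatorname{E}}

\title{\bf The Optimal Sample Size for Dependence Measures That Obey Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shannon's mutual information is expensive to estimate in a large sparse contingency table. This article determines how cheap a substitute can be. Call a function of the table a dependence measure if it vanishes exactly under independence and obeys the data processing inequality. One such measure is the largest mutual information left after pooling into a fixed number of rows and columns. On $I\times J$ tables with $I\geq J\geq 2$, it is shown to be estimable to any fixed accuracy from $O(I/\ln(eI/J))$ observations. This order is optimal in the following sense. At a small enough accuracy, depending on the measure, every dependence measure either needs this order for all $I$ and $J$, or needs a sample size superlinear in $k$ on $k\times k$ tables. The first alternative holds for every measure that is uniformly small on slight contaminations of independence. The second holds for all other measures, and also for every measure that is additive over independent pairs.
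\end{abstract}

\section{Introduction and Summary}

Let $X$ and $Y$ be random elements on alphabets of sizes $I$ and $J$, where $I\geq J\geq 2$, and call their joint distribution $P=\{p_{i,j}\}$ a table. Suppose the strength of their dependence is to be estimated from an iid sample of size $n$. The usual index is Shannon's mutual information, $\MI=H(X)+H(Y)-H(X,Y)$. The optimal entropy estimators of \citet{VV}, \citet{JVHW} and \citet{WY} estimate it to a fixed accuracy from order $IJ/\ln(IJ)$ observations. This is not far below one observation per cell, and many large tables are much sparser.

Two remedies suggest themselves. The first is to pool rows and columns. \citet{ZZ} show by example that pooling the rare categories may erase the dependence entirely. The second is to change the index. \citet{Z} defines a generalized mutual information as the mutual information of the escort table, whose entries are proportional to $p_{i,j}^{\lambda}$. It vanishes exactly under independence, and \citet{ZZ} base on it a normal test intended for large or sparse tables.

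Detecting independence is not enough to make the magnitude of an index meaningful, as the following example shows. Let $X=Y$ take two values with probabilities $0.9$ and $0.1$. For $\lambda=2$ the escort probabilities are $81/82$ and $1/82$, and the index is $0.066$. Now split the first row into nine equal parts at random, and independently do the same to the first column. The $81$ new cells together have escort mass $1/2$, and the index becomes $\ln 2=0.693$. Irrelevant noise has multiplied it by ten.

To exclude such behavior, write $P\succeq P'$ if $P'$ is obtained by passing $X$ and $Y$ separately through independent channels. A function $D$, from tables of all finite sizes to $[0,\infty)$, is called a \emph{dependence measure} if it has the following two properties of Shannon's mutual information.
\begin{enumerate}
\item $D(P)=0$ if and only if $X$ and $Y$ are independent.
\item $D(P)\geq D(P')$ whenever $P\succeq P'$ (the data processing inequality).
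\end{enumerate}
No formula, convexity or continuity is assumed. The question of this article is how small a sample suffices when the dependence measure may be chosen freely. At a fixed small accuracy, the answer is of order
\begin{equation}\label{rate}
I/\ell,\qquad\text{where }\ell=\ln(eI/J),
\end{equation}
in the sense of the following three results.
\begin{enumerate}
\item Fix $K\geq2$, and let $\MI_K$ be the largest mutual information of a $K\times K$ table obtained by pooling. This is a dependence measure. As $I\to\infty$, it can be estimated consistently, uniformly over all $I\times J$ tables, if and only if $n\ell/I\to\infty$ (Theorem \ref{upper}).
\item Call a measure robust if it is uniformly small on slight contaminations of independence. Every robust dependence measure needs order $I/\ell$ observations, for all $I$ and $J$ (Theorem \ref{lower}).
\item A dependence measure that is not robust needs a sample size superlinear in $k$ on $k\times k$ tables, where (\ref{rate}) equals $k$. So does every dependence measure that is additive over independent pairs (Theorem \ref{super}).
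\end{enumerate}
In the last two results, the accuracy and the constants depend on the measure. Order (\ref{rate}) allows the average cell count to be of order $1/(J\ell)$. When $I/J$ is large, it allows most rows to go unobserved.

The closest earlier results treat one index at a time. Besides the work on entropy cited above, \citet{JHW} and \citet{HJW} obtain optimal rates for the $L_1$ distance and for several other divergences between two distributions. These problems are akin to the case $J=2$, where (\ref{rate}) has the familiar order $I/\ln I$. \citet{MS} limit the size of distribution-free lower confidence bounds for $\MI$. \citet{DK} show that order $I^{2/3}J^{1/3}$ is optimal for testing independence at a fixed total variation distance, a task that does not call for estimating a magnitude. \citet{ABC} and \citet{Kong} study whole classes of measures that obey data processing, with regard to unbiased estimation from finitely many observations. The quantity $\MI_K$ is not new: it is the co-clustering objective of \citet{DMM}. The contributions here are the order (\ref{rate}), the lower bound of that order for a whole class of measures, and the obstruction to additivity. The sources of the techniques are noted where they are used.

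The rest of the article has four sections. Section 2 constructs the estimator. Section 3 gives the lower bounds. Section 4 contains remarks, and the Appendix contains the proofs.

\section{Toward an Optimal Measure of Dependence}

Let $n_\varepsilon(D;I,J)$ be the least $n\geq1$ for which some estimator $\hat D$, possibly randomized, satisfies
\[
\Pr(|\hat D-D(P)|>\varepsilon)\leq 1/3\quad\text{for every $I\times J$ table $P$}.
\]
It is $\infty$ if there is no such $n$. By data processing, $D$ is unchanged by relabeling, by adding empty rows or columns, and by splitting a row or a column in fixed proportions. In particular $n_\varepsilon$ is nondecreasing in $I$ and in $J$.

A table is \emph{$\delta$-contaminated} if it equals $(1-\delta)P_0+\delta R$, where $P_0$ is an independent table and $R$ is any table. The measure $D$ is \emph{robust} if
\[
\lim_{\delta\to0}\ \sup\{D(P):P\text{ is $\delta$-contaminated, of any size}\}=0.
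\]
It is \emph{additive} if $D(P\otimes P')=D(P)+D(P')$, where $P\otimes P'$ is the law of $((X,X'),(Y,Y'))$ for independent pairs $(X,Y)\sim P$ and $(X',Y')\sim P'$. The total variation and Hellinger distances from $P$ to the product of its marginals are robust. Maximal correlation and $\MI$ are not. The R\'enyi divergences of positive order from $P$ to that product, $\MI$ among them, are additive.

Write $[K]=\{1,\dots,K\}$, and define the \emph{pooled mutual information}
\[
\MI_K(P)=\max_{u:[I]\to[K],\ v:[J]\to[K]}\MI(u(X),v(Y)).
\]
It is at most $\min(\MI,\ln K)$, and it equals $\MI$ when $K\geq I$. A related index is the mixing coefficient of \citet{Ros},
\[
\alpha(P)=\max_{A,B}|\Pr(X\in A,Y\in B)-\Pr(X\in A)\Pr(Y\in B)|.
\]

\begin{lemma}\label{basic}
The coefficient $\alpha$, and $\MI_K$ for each $K\geq2$, are robust dependence measures.
\end{lemma}

Once the column pooling $v$ is fixed, $\MI_K$ can be expressed through sums over the rows. Let $p_i^v\in[0,1]^K$ have coordinates $\Pr(X=i,v(Y)=b)$, $b\in[K]$. For a list $\theta=(\theta_0,\dots,\theta_K)$ of positive probability vectors on $[K]$, let
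\begin{equation}\label{F}
\varphi_\theta(x)=\max_{a\in[K]}\sum_{b=1}^K x_b\ln\frac{\theta_{a,b}}{\theta_{0,b}},
\qquad F(v,\theta)=\sum_{i=1}^I\varphi_\theta(p_i^v).
\end{equation}
Maximizing over $a$ in each row amounts to choosing $u$, so that
\begin{equation}\label{split}
F(v,\theta)=\max_u\E\ln\theta_{u(X),v(Y)}-\E\ln\theta_{0,v(Y)}.
\end{equation}
By Gibbs' inequality, the first term has supremum $-\min_uH(v(Y)\mid u(X))$, and the term $-\E\ln\theta_{0,v(Y)}$ has infimum $H(v(Y))$. Hence
\begin{equation}\label{var}
\MI_K(P)=\max_v\ \sup_{\theta_1,\dots,\theta_K}\ \inf_{\theta_0}F(v,\theta).
\end{equation}

The next lemma supplies an estimator for a single row. Its parameter $L$ trades bias against sensitivity to one observation.

\begin{lemma}\label{row}
Let $\varphi:[0,\infty)^K\to\mathbb R$ satisfy $\varphi(0)=0$ and $|\varphi(x)-\varphi(x')|\leq B\|x-x'\|_1$, and let $L\geq1$. There is a function $G$ on $\{0,1,\dots\}^K$ with $G(0)=0$ and the following properties, in which $C$ depends only on $K$.
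\begin{enumerate}
\item If $f$ has independent Poisson coordinates with mean vector $x$, then
\[
|\E G(f)-\varphi(x)|\leq CB\bigl(\sqrt{\|x\|_1/L}+1/L\bigr).
\]
\item Increasing one coordinate of the argument by one changes $G$ by at most $CBe^L$.
\end{enumerate}
\end{lemma}

The estimator of $\MI_K$ applies Lemma \ref{row} to every row, with $L$ of order $\ell$, and substitutes the result in (\ref{var}).

\begin{theorem}\label{upper}
Let $D$ be $\alpha$, or $\MI_K$ for a fixed $K\geq2$. Let $I\geq J\geq2$.
\begin{enumerate}
\item If $\eta=\sqrt{I/(n\ell)}\leq1/2$, there is an estimator with
\[
\sup_P\E|\hat D-D(P)|\leq C\eta\ln^{3/2}(1/\eta),
\]
where the supremum is over all $I\times J$ tables and $C$ depends only on $D$. In particular, $n_\varepsilon(D;I,J)\leq C_{D,\varepsilon}\,I/\ell$ for every $\varepsilon>0$.
\item For every $A>0$ there is $\varepsilon=\varepsilon(D,A)>0$ such that $n_\varepsilon(D;I,J)\geq AI/\ell$ whenever $I$ exceeds an absolute constant.
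\end{enumerate}
Thus, as $I\to\infty$, uniformly consistent estimation of $D$ is possible if and only if $n\ell/I\to\infty$.
\end{theorem}

\section{Lower Bounds for Arbitrary Measures}

Little is known about the values of an arbitrary dependence measure. A lower bound must therefore compare tables whose values are separated by the defining properties alone. The following lemma provides them. A \emph{sample from a random table} is obtained by drawing the table once and then sampling from it independently.

\begin{lemma}\label{hard}
There is an absolute constant $I_0$ with the following property. Let $I\geq\max(J,I_0)$, $J\geq2$, $0<\gamma\leq1/1600$, $0<\delta\leq1$, and
\[
1\leq n\leq\frac{\gamma I}{3000\,\delta\ell}.
\]
There are random $I\times J$ tables $P^0$ and $P^1$ such that
\begin{enumerate}
\item the laws of samples of size $n$ from them are within $0.2$ in total variation;
\item with probability at least $0.98$, $P^0$ is $1600\gamma\delta$-contaminated; and
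\item with probability at least $0.98$, $P^1$ can be pooled into a $2\times2$ table $\{t_{a,b}\}$ with
\begin{equation}\label{two}
t_{1,1}\geq\delta/8,\qquad t_{1,2}=0,\qquad t_{2,2}\geq1/8.
\end{equation}
\end{enumerate}
If instead $1\leq n\leq\sqrt{IJ}/200$, then Parts 1 and 3 can be satisfied with $\delta=1$ and with $P^0$ an independent table.
\end{lemma}

\begin{theorem}\label{lower}
For every dependence measure $D$ there are $\varepsilon,c>0$ such that, for all $I\geq J\geq2$,
\begin{enumerate}
\item $n_\varepsilon(D;I,J)\geq cI/\ell$ if $D$ is robust; and
\item $n_\varepsilon(D;I,J)\geq c\max(I/\ln I,\sqrt{IJ})$ whether or not $D$ is robust.
\end{enumerate}
\end{theorem}

The term $\sqrt{IJ}$ reflects the known undetectability of sparse block models; see \citet{MNS} and \citet{FP}. Part 1 uses moment matching, as do \citet{LNS} and \citet{WY}. The matching takes place along a hidden direction, an idea that appears in \citet{DKS}.

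It remains to treat the measures that are not robust. Let $0<\delta,\beta\leq1$, let $m\geq1$, and let $w$ be a positive probability vector on $[Q]$. Define a table $R(w)$ whose rows and columns are indexed by $\{0\}\cup[Q]^m$. It has mass $1-\delta$ at $(0,0)$, and mass
\[
\delta\prod_{h=1}^m\bigl\{(1-\beta)w_{x_h}w_{y_h}+\beta w_{x_h}1_{[x_h=y_h]}\bigr\}
\]
at $(x,y)\in[Q]^m\times[Q]^m$. Let $B_\delta$ be the diagonal $2\times2$ table with entries $1-\delta$ and $\delta$.

\begin{lemma}\label{blocks}
Let $D$ be a dependence measure that is continuous on the tables of each fixed size. Let $A$ be a positive integer such that $n_\varepsilon(D;k+1,k+1)\leq Ak$ for infinitely many $k$. If $A\delta\beta\leq1/10$, then for all $Q$, $m$ and $w$,
\[
D(R(w))\leq D(B_\delta)+2\varepsilon.
\]
\end{lemma}

\begin{theorem}\label{super}
If a dependence measure $D$ is additive, or is not robust, then there is $\varepsilon>0$ such that $n_\varepsilon(D;k,k)/k\to\infty$ as $k\to\infty$.
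\end{theorem}

Theorems \ref{lower} and \ref{super}, with the inequality $n_\varepsilon(D;rJ,J)\geq n_\varepsilon(D;J,J)$, give the following statement about all dependence measures.

\begin{cor}\label{all}
For every dependence measure $D$ there are $\varepsilon,c>0$ such that either $n_\varepsilon(D;I,J)\geq cI/\ell$ for all $I\geq J\geq2$, or $n_\varepsilon(D;k,k)/k\to\infty$. In both cases, for every integer $r\geq1$,
\[
\liminf_{J\to\infty}\frac{n_\varepsilon(D;rJ,J)}{rJ}\geq\frac{c}{\ln(er)}.
\]
\end{cor}

\section{Remarks}

The logarithm in (\ref{rate}) may be explained as follows. Reducing the bias of each row by a factor $\sqrt L$ inflates the noise by a factor exponential in $L$. The noise must be controlled for $K^J$ column poolings at once, which costs a further factor $\sqrt J$. The two errors are then of orders $\sqrt{I/(nL)}$ and $e^L\sqrt{J/n}$, so $L$ can grow only like $\ln(I/J)$. Lemma \ref{hard} shows that this limit is not an artifact of the estimator. The dependence is hidden behind an unknown bisection of the columns. Rows of small total mass cancel its trace in the sample up to a remainder of order $2^{-N}$ per row, where $N$ is the number of matched moments. The bisection goes undetected when $I2^{-N}$ is at most of order $J$.

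Theorem \ref{super} also shows what a generalized mutual information has to give up. No index can characterize independence, obey data processing, be additive, and be estimable to every fixed accuracy from $O(k)$ observations on $k\times k$ tables. Shannon's index has the first three properties, and $\MI_K$ has all but the third. The escort index of Section 1 violates data processing, so the lower bounds are not claimed for it.

Three questions are left open. First, the optimal dependence on $\varepsilon$ is not determined. Second, the estimator searches over all poolings of the observed columns, and no claim of fast computation is made. Third, Part 2 of Theorem \ref{lower} has the order (\ref{rate}) when $I/J$ is bounded or is at least a fixed positive power of $I$. Between these ranges, a measure that is not robust, and hence is superlinear on square tables, has not been shown to need order $I/\ell$.

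\section{Appendix}

Two standard facts are used in the lower bounds.

\begin{lemma}\label{lecam}
\begin{enumerate}
\item Suppose random $I\times J$ tables satisfy $D(P^0)\leq x$ and $D(P^1)>x+2\varepsilon$, each with probability at least $0.98$. If their samples of size $n$ are within $0.2$ in total variation, then $n_\varepsilon(D;I,J)>n$.
\item If $n_\varepsilon(D;I,J)<\infty$ for all $\varepsilon>0$, then $D$ is continuous on $I\times J$ tables.
\end{enumerate}
\end{lemma}

\begin{proof}
In Part 1, an estimator with the required accuracy would give the event $\hat D\leq x+\varepsilon$ probability at least $0.65$ under $P^0$ and at most $0.35$ under $P^1$. In Part 2, let $n=n_\varepsilon$, and let the total variation distance between $P$ and $P'$ be less than $1/(3n)$. With positive probability under $P$, the estimator is within $\varepsilon$ of both $D(P)$ and $D(P')$. Hence $|D(P)-D(P')|\leq2\varepsilon$.
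\end{proof}

\begin{proof}[Proof of Lemma \ref{basic}]
If $p_{i,j}\neq p_{i,\cdot}p_{\cdot,j}$, the indicators of $X=i$ and $Y=j$ are dependent. Thus both indices vanish exactly under independence.

A channel followed by a pooling is a random map. For independent random maps $u$ and $v$, independent also of $(X,Y)$,
\[
\MI(u(X),v(Y))\leq\MI\bigl((u,u(X)),(v,v(Y))\bigr)=\MI(u(X),v(Y)\mid u,v)\leq\MI_K(P).
\]
If the maps take values in $\{0,1\}$, the covariance of $u(X)$ and $v(Y)$ is the average of their covariances given $(u,v)$. This proves data processing for both indices.

Finally, let $P$ be $\delta$-contaminated. Conditioning on the mixture component gives
\begin{equation}\label{contam}
\MI_K(P)\leq\delta\ln K-\delta\ln\delta-(1-\delta)\ln(1-\delta).
\end{equation}
Each of the three probabilities in the definition of $\alpha$ is within $\delta$ of its value under $P_0$, so $\alpha(P)\leq3\delta$.
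\end{proof}

\begin{proof}[Proof of Lemma \ref{row}]
The proof combines the Poisson mixture formula for the noncentral chi-squared law with a deconvolution kernel of the kind used by \citet{SC}. By scaling, take $B=1$. Write $|\cdot|$ for the Euclidean norm.

Fix a smooth real function $\zeta$ on $\mathbb R^K$ that is even in each coordinate, is supported in the unit ball, and has $\zeta(0)=1$. Let $k_L$ and $\kappa_L$ be the Schwartz functions with Fourier transforms
\[
\zeta(\omega/\sqrt L)\qquad\text{and}\qquad\zeta(\omega/\sqrt L)\,e^{|\omega|^2/2},
\]
respectively. Then $\int k_L=1$ and $k_L(y)=L^{K/2}k_1(\sqrt Ly)$. The convolution of $\kappa_L$ with the standard normal density is $k_L$. The derivatives of the second transform, up to order $2K+2$, have $L_1$ norms at most $CL^Ce^{L/2}$. Therefore $(1+|y|^2)^{K+1}|\kappa_L(y)|\leq Ce^L$, and
\begin{equation}\label{kernel}
\int(1+|y|)\,|\kappa_L(y)|\,dy\leq Ce^L.
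\end{equation}

Let $\psi(z)=\varphi(z_1^2/2,\dots,z_K^2/2)$. For a vector $f$ of counts, define
\[
G_0(f)=\E(\psi*\kappa_L)(\xi),\qquad G(f)=G_0(f)-G_0(0),
\]
where the $\xi_b\geq0$ are independent and $\xi_b^2$ is chi-squared with $2f_b+1$ degrees of freedom.

If $f_b$ is Poisson with mean $x_b$, then $\xi_b^2$ is noncentral chi-squared with one degree of freedom and noncentrality $2x_b$. That is, $\xi_b$ has the law of $|z_b+Z_b|$, where $z_b=\sqrt{2x_b}$ and $Z_b$ is standard normal. Since $\psi*\kappa_L$ is even in each coordinate,
\[
\E G_0(f)=\E(\psi*\kappa_L)(z+Z)=(\psi*k_L)(z).
\]
Now $|\psi(z-y)-\psi(z)|\leq|z||y|+|y|^2/2$. Integrating against $|k_L|$ gives
\[
|\E G_0(f)-\varphi(x)|\leq C\bigl(|z|/\sqrt L+1/L\bigr),\qquad |z|^2=2\|x\|_1.
\]
The case $x=0$ gives $|G_0(0)|\leq C/L$, and Part 1 follows.

Increasing $f_b$ by one replaces $\xi_b$ by $\xi_b'=(\xi_b^2+V)^{1/2}$, where $V$ is an independent chi-squared variable with two degrees of freedom. Since $0\leq\xi_b'-\xi_b\leq\sqrt V$,
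\[
|\psi(\xi'-y)-\psi(\xi-y)|\leq\tfrac12\bigl|(\xi_b'-y_b)^2-(\xi_b-y_b)^2\bigr|\leq V/2+|y|\sqrt V.
\]
Part 2 now follows from (\ref{kernel}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}, Part 1]
First let $D=\MI_K$. Put $M=\lceil2K/\eta\rceil$, and let $\Theta$ be the set of probability vectors on $[K]$ whose coordinates are positive multiples of $1/M$. Given any probability vector $q$, take the numbers $(\lfloor(M-K)q_b\rfloor+1)/M$ and raise one of them until they sum to one. This gives $q'\in\Theta$ with $q_b'\geq(1-K/M)q_b\geq e^{-\eta}q_b$. By (\ref{split}), restricting every $\theta_a$ to $\Theta$ therefore changes (\ref{var}) by at most $\eta$.

For $\theta\in\Theta^{K+1}$, let $G_\theta$ be given by Lemma \ref{row} for $\varphi_\theta$, with $B=\ln M$ and $L=\max(1,\ell/4)$. Draw an independent Poisson variable $T$ with mean $\nu=n/2$. For now, suppose the first $T$ observations of an infinite sample are available. Let $f_i^v$ be their counts in row $i$ after pooling the columns by $v$. Its coordinates are independent Poisson variables with mean vector $\nu p_i^v$. Set
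\[
\hat F(v,\theta)=\frac1\nu\sum_iG_\theta(f_i^v),\qquad
\hat D=\max_v\ \max_{\theta_1,\dots,\theta_K\in\Theta}\ \min_{\theta_0\in\Theta}\hat F(v,\theta).
\]
Then $|\hat D-\MI_K|\leq\eta+\max_{v,\theta}|\hat F-F|$. Since $\varphi_\theta$ is positively homogeneous, Lemma \ref{row} and the Cauchy--Schwarz inequality give
\[
|\E\hat F-F|\leq CB\Bigl(\sqrt{\frac{I}{\nu L}}+\frac{I}{\nu L}\Bigr)\leq CB\eta.
\]

Adding one observation changes each $\hat F(v,\theta)$ by at most $s=CBe^L/\nu$. Given $T$, the bounded differences inequality \citep{McD} shows that $\hat F-\E(\hat F\mid T)$ is sub-Gaussian with variance factor $Ts^2$. Also $|\E(\hat F\mid T)-\E\hat F|\leq s\E(|T-T'|\mid T)$, where $T'$ is an independent copy of $T$. The number of pairs $(v,\theta)$ is at most $S=K^JM^{K(K+1)}$. Hence
\begin{align*}
\E\max_{v,\theta}|\hat F-\E\hat F|
&\leq s\sqrt{2\nu\ln(2S)}+s\sqrt{2\nu}\\
&\leq CB^{3/2}(I/J)^{1/4}\sqrt{J/n}\ \leq\ CB^{3/2}\eta,
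\end{align*}
where the last step uses $\ell\leq2\sqrt{I/J}$.

Finally, clip $\hat D$ to $[0,\ln K]$, and report zero if $T>n$. Only $n$ observations are then used. The risk increases by at most $\Pr(T>n)\ln K\leq(2/n)\ln K\leq2\eta^2\ln K$. Since $B\leq C\ln(1/\eta)$, the risk bound follows. Markov's inequality gives the bound on $n_\varepsilon$.

For $D=\alpha$, take $K=2$, and in (\ref{F}) use instead
\[
\varphi_\theta(x)=\max\{0,\,x_1-\theta(x_1+x_2)\},\qquad\theta\in[0,1].
\]
Then $\alpha=\max_vF(v,q_v)$ with $q_v=\Pr(v(Y)=1)$, and $F$ is $1$-Lipschitz in $\theta$. The bounds above hold uniformly over $v$ and the multiples $\theta$ of $1/M$. Use $\max_v\hat F(v,\hat\theta_v)$, where $\hat\theta_v$ is the multiple nearest to the frequency $\hat q_v$ in the sample of size $n$. The additional error is at most $1/M+\E\max_v|\hat q_v-q_v|\leq1/M+\sqrt{J/n}\leq2\eta$, because $\ell\leq I/J$.
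\end{proof}

\begin{proof}[Proof of Lemma \ref{hard}]
Put $I_1=I-1$, $J_1=2\lfloor J/2\rfloor$ and $N=\lceil2\ell\rceil$. Then $N\leq3\ell$ and $2^N\geq2I_1/J_1$. Two random $I_1\times J_1$ matrices of Poisson means are constructed first. They are turned into tables in Step 5.

\medskip\noindent\emph{Step 1: extrapolation weights.}
Let $\tau_0=1/(48N)$. For a polynomial $p$ of degree at most $N$, Markov's polynomial inequality on $[0,N/12]$ gives $\sup|p'|\leq24N\sup|p|$. So $p$ varies by at most $\frac12\sup|p|$ on $[0,\tau_0]$, and
\[
|p(0)|\leq2\sup_{[\tau_0,N/12]}|p|.
\]
By separation of convex sets, $(1,0,\dots,0)$ lies in the convex hull of the vectors $\pm2(1,\tau,\dots,\tau^N)$, $\tau\in[\tau_0,N/12]$. Hence there are finitely many nodes $\tau_h\in[\tau_0,N/12]$ and weights $w_h\neq0$, $h\geq1$, with
\begin{equation}\label{extrap}
\sum_h|w_h|\leq2,\qquad\sum_hw_hp(\tau_h)=p(0)\quad\text{whenever }\deg p\leq N.
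\end{equation}

\medskip\noindent\emph{Step 2: the rows.}
Let $a=\gamma\tau_0$. For even $d\geq2$, put
\[
\omega_{d,h}=|w_h|\frac{(ad/\tau_h)^d}{d!}\leq|w_h|(ea/\tau_h)^d,\qquad\Omega=\sum_{d,h}\omega_{d,h}.
\]
Summing the geometric series in $d$ gives
\begin{equation}\label{mass}
\Omega\leq16\gamma^2,\qquad\sum_{d,h}\omega_{d,h}\tau_h\leq16\gamma a.
\end{equation}
Each row is independently \emph{plain}, with probability $1/(1+\Omega)$, or a \emph{mask} of type $(d,h)$, with probability $\omega_{d,h}/(1+\Omega)$.

Under hypothesis 0, every row has a diffuse part with mean $a/J_1$ in each column. A mask of type $(d,h)$ has in addition $d$ \emph{atoms}. They are placed in independent uniform columns $j_1,\dots,j_d$, and each adds $\tau_h/d$ to the mean in its column.

Under hypothesis 1, first draw $\sigma$ uniformly from the vectors in $\{-1,1\}^{J_1}$ with sum zero. Given $\sigma$, the rows are again independent, with two changes. A plain row draws a fair sign $b$ and has mean $a(1+b\sigma_j)/J_1$ in column $j$. In a mask, the columns of the atoms have density
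\begin{equation}\label{tilt}
1-\operatorname{sign}(w_h)\,\sigma_{j_1}\cdots\sigma_{j_d}
\end{equation}
with respect to the uniform law.

\medskip\noindent\emph{Step 3: the law of one row.}
Given the means, the counts are independent Poisson variables. Reveal the following finer \emph{record} of each row. Every observation from a plain row, or from the diffuse part of a mask, gives an entry $(j,1)$, where $j$ is its column. Every atom with a positive count $k$ gives an entry $(j,k)$. The entries are listed in random order as $(j_1,k_1),\dots,(j_m,k_m)$. The counts in the row are a function of the record.

Write $\mathbf k=(k_1,\dots,k_m)$. Under hypothesis 0, the probability of the record has the form $J_1^{-m}\mu(\mathbf k)$. Under hypothesis 1, given $\sigma$, it is
\begin{equation}\label{record}
J_1^{-m}\Bigl\{\mu(\mathbf k)+\sum_S\Delta(\mathbf k,S)\prod_{s\in S}\sigma_{j_s}\Bigr\}.
\end{equation}
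Here $S$ runs over the nonempty subsets of $[m]$ of even size with $k_s=1$ for all $s\notin S$, and
\begin{equation}\label{Delta}
\Delta(\mathbf k,S)=\frac{e^{-a}a^m}{(1+\Omega)\,m!}\Bigl\{g_{\mathbf k_S}(0)-\sum_hw_hg_{\mathbf k_S}(\tau_h)\Bigr\},
\end{equation}
where, for a vector $\kappa$ of $d$ positive integers,
\[
g_\kappa(\tau)=e^{-\tau}\prod_{s=1}^d\frac{(\tau/d)^{\kappa_s-1}}{\kappa_s!}.
\]

To verify this, consider first a plain row. All its $k_s$ equal one, and the record has probability $J_1^{-m}(e^{-a}a^m/m!)\E_b\prod_s(1+b\sigma_{j_s})$. Expanding the product gives the first term of (\ref{Delta}), since $g_\kappa(0)$ is the indicator of $\kappa=(1,\dots,1)$.

Next consider a mask of type $(d,h)$, and write $t=\tau_h/d$. The term $1$ of (\ref{tilt}) contributes as under hypothesis 0. The other term contributes nothing if some atom has count zero, because summing over the column of that atom gives $\sum_j\sigma_j=0$. Otherwise the atoms occupy a uniformly chosen set $S$ of $d$ positions in the record. Apart from the factor $J_1^{-m}/(1+\Omega)$, the coefficient of $\prod_{s\in S}\sigma_{j_s}$ is then
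\[
-\operatorname{sign}(w_h)\,\omega_{d,h}\cdot\frac{e^{-a}a^{m-d}}{(m-d)!}\binom md^{-1}t^dg_{\mathbf k_S}(\tau_h)
=-w_h\frac{e^{-a}a^m}{m!}g_{\mathbf k_S}(\tau_h).
\]
This proves (\ref{record}) and (\ref{Delta}).

Fix $d$. The absolute values of the coefficients of $\tau^i$ in $g_\kappa$, summed over $\kappa$, are at most the coefficient of $\tau^i$ in $e^\tau\{(e^{\tau/d}-1)/(\tau/d)\}^d$. This is at most $2^i/i!$, the coefficient in $e^{2\tau}$. The powers $i\leq N$ cancel by (\ref{extrap}). Therefore
\[
\sum_\kappa\Bigl|g_\kappa(0)-\sum_hw_hg_\kappa(\tau_h)\Bigr|\leq2\sum_{i>N}\frac{(N/6)^i}{i!}\leq2\sum_{i>N}(e/6)^i\leq2^{1-N}.
\]
Since $\sum_m\binom md e^{-a}a^m/m!=a^d/d!$, it follows that
\begin{equation}\label{small}
\sum_{\mathbf k,S}|\Delta(\mathbf k,S)|\leq2^{1-N}(\cosh a-1)\leq2^{1-N}a^2\leq\frac{J_1}{100I_1}.
\end{equation}

\medskip\noindent\emph{Step 4: the law of all rows.}
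Under uniform columns, the products $\prod_{s\in S}\sigma_{j_s}$ are orthonormal and have absolute value one. The expression in braces in (\ref{record}) is nonnegative and has mean $\mu(\mathbf k)$. Hence $|\Delta(\mathbf k,S)|\leq\mu(\mathbf k)$.

Let $W_\sigma$ be the likelihood ratio of one record. Let $\sigma'$ be an independent copy of $\sigma$, and let $\rho=J_1^{-1}\sum_j\sigma_j\sigma_j'$. By (\ref{small}),
\[
\E_0(W_\sigma W_{\sigma'})=1+\sum_{\mathbf k:\,\mu(\mathbf k)>0}\ \sum_S\frac{\Delta(\mathbf k,S)^2}{\mu(\mathbf k)}\rho^{|S|}\leq1+\frac{J_1\rho^2}{100I_1}.
\]
So the likelihood ratio of all $I_1$ records, averaged over $\sigma$, has second moment at most $\E\exp(J_1\rho^2/100)$.

The variable $\rho$ is the mean of $J_1/2$ draws without replacement from a balanced population of signs. Its exponential moments are at most those for draws with replacement \citep[Theorem 4]{Hoe}, so $\E e^{t\rho}\leq e^{t^2/J_1}$. With $Z$ an independent standard normal variable,
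\[
\E e^{J_1\rho^2/100}=\E e^{\sqrt{J_1/50}\,Z\rho}\leq\E e^{Z^2/50}=0.96^{-1/2}<1.03.
\]
The two arrays of counts are thus within $\frac12\sqrt{0.03}<0.1$ in total variation.

\medskip\noindent\emph{Step 5: the tables.}
Under both hypotheses, append one row with total mean $aI_1(1/\delta-1)$, spread equally over the $J_1$ columns. Add an empty column if $J$ is odd. Normalize the matrices to obtain $P^0$ and $P^1$.

The total mean is at least $aI_1/\delta\geq\gamma I/(288\delta\ell)\geq10n$. Given the matrix, the total count is therefore below $n$ with probability at most $\exp\{n-10n(1-1/e)\}<0.01$. When it is at least $n$, list the observations in random order and keep the first $n$. They form an iid sample from the normalized matrix. With Step 4, this proves Part 1.

By (\ref{mass}) and Markov's inequality, under either hypothesis the atoms have total mean at most $1600\gamma aI_1$ with probability at least $0.99$. Under hypothesis 0, the rest of the matrix has rank one and total $aI_1/\delta$. This proves Part 2.

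Under hypothesis 1, the same event makes the total mean at most $2aI_1/\delta$. If $I_0$ is large enough, then with probability at least $0.99$ there are at least $I_1/4$ plain rows of each sign. Pool the plain rows with $b=1$ into row 1, and all other rows into row 2. Pool the columns with $\sigma_j=1$ into column 1, and the others into column 2. Cell $(1,2)$ then has mean zero, cell $(1,1)$ has mean at least $aI_1/4$, and cell $(2,2)$ has mean at least $aI_1/4+aI_1(1/\delta-1)/2\geq aI_1/(4\delta)$. This proves Part 3.

For the last assertion, take $\delta=1$, use only plain rows, and put $a=\sqrt{J_1/I_1}/10$. Then $P^0$ is independent. The sum in (\ref{small}) is $\cosh a-1\leq a^2=J_1/(100I_1)$, and the total mean is $aI_1\geq\sqrt{IJ}/20\geq10n$. Steps 4 and 5 apply as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}, Part 2]
Apply Lemma \ref{hard} with $\gamma=\sqrt\delta$ and $\delta$ small. A table satisfying (\ref{two}) has
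\[
\MI\geq-t_{1,1}\ln(1-t_{2,2})\geq\delta/64,\qquad\alpha\geq t_{1,1}t_{2,2}\geq\delta/64.
\]
On $1600\delta^{3/2}$-contaminated tables, both $\MI_K$ and $\alpha$ are uniformly $o(\delta)$, by (\ref{contam}) and the sentence after it. Choose $\delta$ so small that they are at most $\delta/128$, and that $1/(3000\sqrt\delta)\geq A$. Lemma \ref{lecam} gives the result with $\varepsilon=\delta/300$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Since $n_\varepsilon\geq1$, bounded values of $I$ are handled by decreasing $c$. If $D$ is not continuous on $3\times2$ tables, Lemma \ref{lecam} gives an $\varepsilon$ with $n_\varepsilon=\infty$ for all $I\geq3$ and $J\geq2$. So assume that it is continuous there.

The $2\times2$ tables satisfying (\ref{two}) with $\delta=1$ form a compact set of dependent tables. The minimum $d_0$ of $D$ on this set is therefore positive. Put $\varepsilon=d_0/5$. By data processing, $D(P^1)\geq d_0$ with probability at least $0.98$.

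If $D$ is robust, choose $\gamma$ so that $D\leq d_0/2$ on all $1600\gamma$-contaminated tables. Lemmas \ref{hard} and \ref{lecam} then give $n_\varepsilon\geq\gamma I/(3000\ell)$, which is Part 1.

For any $D$, the last assertion of Lemma \ref{hard} gives $n_\varepsilon\geq\sqrt{IJ}/200$. To obtain the order $I/\ln I$, it suffices to repeat the proof of Part 1 with $J=2$. Robustness is then needed only for tables with two columns, and there it holds automatically. Indeed, let $P=(1-t)P_0+tR$ have two columns. Define $X'=0$ on the component $P_0$, and $X'=Y$ on the component $R$. Given $X'$, the element $X$ is independent of $Y$, so the table $P'$ of $(X',Y)$ satisfies $P'\succeq P$. It is a $t$-contaminated $3\times2$ table. By uniform continuity, $D(P)\leq D(P')\to0$ uniformly as $t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{blocks}]
Fix $Q$, $m$ and $w$. Put $n=Ak$, and let $k\to\infty$ through the given values. It is shown below that the law of a sample from a suitable random splitting of a table near $R(w)$ is asymptotically free of $w$.

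\medskip\noindent\emph{Step 1: the random table.}
A labeling $z$ assigns labels $x_1,\dots,x_k\in[Q]^m$ to $k$ rows, and labels $y_1,\dots,y_k\in[Q]^m$ to $k$ columns. Let $\pi(z)$ be its probability when all $2km$ coordinates are iid with law $w$. Call $z$ \emph{good} if, among the rows and also among the columns, the count of every label $x$ is within $k^{3/4}$ of $k\prod_hw_{x_h}$.

Define a matrix on $\{0,\dots,k\}^2$ by $M_z(0,0)=(1-\delta)k^2$ and
\begin{equation}\label{Mz}
M_z(i,j)=\delta\prod_{h=1}^m\Bigl\{1-\beta+\beta\frac{1_{[x_{i,h}=y_{j,h}]}}{w_{x_{i,h}}}\Bigr\},\qquad i,j\in[k],
\end{equation}
with zeros elsewhere. Let $|M_z|$ be its total, and let $P_z=M_z/|M_z|$. Uniformly over good $z$, $|M_z|=k^2(1+o(1))$, and pooling $P_z$ by labels gives a table that tends to $R(w)$. Since $P_z$ is a splitting of that table, $D(P_z)\to D(R(w))$ uniformly. Draw $z$ from the good labelings with probability proportional to $\pi(z)|M_z|^n$.

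\medskip\noindent\emph{Step 2: marks.}
Expand the product in (\ref{Mz}) as a sum over the set $H\subseteq[m]$ of factors in which the term with the indicator is chosen, as in the random-cluster expansion of \citet{FK}. Let every observation other than $(0,0)$ carry a mark $H$, drawn in proportion to these terms. For a marked sample $s$, let $\Gamma_h$ be the bipartite multigraph on the $2k$ rows and columns whose edges are the observations with $h\in H$. The factor $|M_z|^n$ cancels the normalization of $P_z$. For good $z$, the joint probability of $(z,s)$ is thus proportional to
\begin{equation}\label{joint}
c(s)\,\pi(z)\prod_{h=1}^m\ \prod_{(i,j)\in\Gamma_h}\frac{1_{[x_{i,h}=y_{j,h}]}}{w_{x_{i,h}}},
\end{equation}
where $c(s)$ depends on neither $z$ nor $w$.

\medskip\noindent\emph{Step 3: the graphs.}
Call $s$ \emph{tame} if, in each $\Gamma_h$, every component has at most $k^{1/4}$ vertices and at most one cycle, and there are at most $k^{1/4}$ cycles in all. A double edge counts as a cycle. Uniformly over good $z$, the sample is tame with probability tending to one.

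To see this, fix $z$ and $h$, and let $e_{i,j}$ be the expected number of edges of $\Gamma_h$ between $i$ and $j$. Then $e_{i,j}\leq C/k$, with $C$ free of $k$. By goodness, every row sum and column sum of $\{e_{i,j}\}$ equals $A\delta\beta(1+o(1))$, which is at most $1/5$ for large $k$. The expected number of ways to realize given edges by distinct observations is at most the product of their $e_{i,j}$. Summing over the leaves one at a time, the expected number of copies of any given tree on $v$ vertices is at most $2k\,5^{1-v}$. Three bounds follow.
\begin{enumerate}
\item There are at most $4^v$ unlabeled trees on $v$ vertices. So a component with at least $v=\lceil k^{1/4}\rceil$ vertices exists with probability at most $10k(4/5)^v=o(1)$.
\item A cycle is a path with one further edge. So the expected number of cycles is at most $\sum_v2k\,5^{1-v}(C/k)=O(1)$.
\item A component with more than one cycle contains a path together with two further edges whose ends lie on the path. The expected number of these is at most $\sum_v2k\,5^{1-v}v^4(C/k)^2=O(1/k)$.
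\end{enumerate}
Markov's inequality now proves the claim.

\medskip\noindent\emph{Step 4: the law of a tame sample.}
Fix a tame $s$, and sum (\ref{joint}) over all labelings, good or not. The $h$th coordinate of the label must be constant on each component of $\Gamma_h$. A component with $v$ vertices and $e$ edges contributes the factor $\sum_{q=1}^Qw_q^{v-e}$. This is $1$ for a tree, and $Q$ for a component with one cycle. The sum is therefore $c(s)Q^{u(s)}$, where $u(s)$ is the total number of cycles. It does not depend on $w$.

After normalization, the summands define a law of $z$ under which the components receive independent values. The value has law $w$ on a tree, and is uniform on a component with a cycle. Under this law, all but at most $m\sqrt k$ vertices have labels with law $w^{\otimes m}$. The labels of two vertices are independent unless the vertices share a component in some $\Gamma_h$. So each label count has variance at most $mk^{5/4}$. By Chebyshev's inequality, $z$ is good with probability $1-o(1)$, uniformly in $s$.

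It follows that a tame sample has probability $C_{w,k}\,c(s)Q^{u(s)}(1-o(1))$, uniformly in $s$, where $C_{w,k}$ is a normalizing constant. The same holds for any other positive probability vector $w'$ on $[Q]$. By Step 3, both laws give the tame samples probability tending to one. Hence $C_{w,k}/C_{w',k}\to1$, and the total variation distance between the two laws tends to zero. This remains true when the marks are removed.

Lemma \ref{lecam} now gives $D(R(w))\leq D(R(w'))+2\varepsilon$. Let $w'\to(1,0,\dots,0)$. Then $R(w')$ tends to $B_\delta$ with empty rows and columns added, and continuity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{super}]
Suppose that $\liminf_kn_\varepsilon(D;k,k)/k<\infty$ for every $\varepsilon>0$. It must be shown that $D$ is robust and is not additive. By monotonicity, $n_\varepsilon$ is finite for all sizes, so $D$ is continuous on the tables of each size by Lemma \ref{lecam}. Thus Lemma \ref{blocks} applies for every $\varepsilon$, with some $A=A(\varepsilon)$.

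Take $\varepsilon=1$, $\delta=1$, $\beta=1/(10A)$ and $w=(1/2,1/2)$. Apart from an empty row and column, $R(w)$ is $P^{\otimes m}$ for a dependent $2\times2$ table $P$ that does not depend on $m$. Since $D(B_1)=0$, Lemma \ref{blocks} gives $D(P^{\otimes m})\leq2$ for all $m$. As $D(P)>0$, the measure is not additive.

Now take any $\varepsilon>0$, with $m=\beta=1$ and $\delta\leq1/(10A)$. Let $P=(1-\delta)P_0+\delta R$ be $\delta$-contaminated, and let $w$ list the positive entries of $R$. Then $R(w)$ is diagonal, with entries $1-\delta,\delta w_1,\dots,\delta w_Q$. On the row side, map a label $q\geq1$ to the row of the $q$th listed cell, and map the label $0$ to a draw from the row marginal of $P_0$. Do the same for the columns, independently. The result is $P$, so
\[
D(P)\leq D(R(w))\leq D(B_\delta)+2\varepsilon.
\]
By continuity, $D(B_\delta)\to0$ as $\delta\to0$. Since $\varepsilon$ is arbitrary, $D$ is robust.
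\end{proof}

\end{document}
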